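\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\cfa}{\mathbf{a}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill $\square$ \medskip}

\begin{document}

\begin{center}
{\Large\bf The complexity of optimal thinning\\[.05in]
for hard core marked point processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
We consider van Lieshout's Markov decision problem, in which a planar point
pattern with logistically growing marks is thinned repeatedly. For Poisson
births, the optimal reward and policy are explicit. For hard core births,
we prove that it is EXP-hard to compute either the optimal reward or an
optimal first action to a prescribed accuracy. Thus, unconditionally,
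neither can be done in polynomial time. This is a worst case result: the
window (a finite union of rectangles), the initial pattern and the
parameters form the input, with marks in floating point notation. It holds
for every hard core birth process of constant intensity. When the effective
horizon and the inverse accuracy are polynomially bounded, both tasks are
PSPACE-hard. For our class of windows and a simple birth process, we give
matching upper bounds.
\end{abstract}

\section{Introduction}

A discounted Markov decision process asks for a policy that maximises
$\EE \sum_{t\geq 0} \alpha^t r(X_t,Y_t)$, where $X_t$ is the state at epoch
$t$, $Y_t$ the action, $r$ the reward and $\alpha<1$ the discount factor
\cite{Pute94}. If states and actions are listed explicitly, the problem can
be solved in polynomial time \cite{PapaTsit87}. If the states are point
patterns, listing them is out of the question, and one hopes that the
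structure of the model leads to a formula.

Van Lieshout \cite{Lies24} studied such a model for forest harvesting. The
points are trees marked by their size, an action fells some of them, and
the reward is the total size felled. The other trees grow logistically or
die, and new ones are born. For Poisson births, she showed that it is
optimal to fell the trees above an explicit size (French thinning), and that
the optimal reward is a constant plus a sum of one term per tree. For births
that must respect a hard core, she gave upper and lower bounds of the same
additive form, observed that they can be far apart, and remarked that an
exact expression appears to be difficult to find.

In this paper we show that the gap cannot be closed by any expression that
can be evaluated efficiently. Approximating the optimal reward, or finding a
nearly optimal first action, is hard for the class EXP of problems solvable
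in exponential time. This excludes polynomial time algorithms without any
unproved hypothesis. If $1/(1-\alpha)$ and the inverse accuracy are only
polynomially large, both tasks are hard for polynomial space (PSPACE). The
results hold whatever the law of the hard core births. Our examples use
windows made of many small rectangles, little discounting and little
mortality; we make no claim about convex windows or fixed parameters.

The closest results of this kind concern other models. Papadimitriou and
Tsitsiklis \cite{PapaTsit99} proved that the control of closed queueing
networks is EXP-complete. The same is true for succinctly described planning
problems \cite{Litt97} and for finite horizon problems with a horizon given
in binary \cite{Bala19}. In those models one may prescribe the routing or
the transitions. Here all trees are born equal and grow alike, any tree may
be felled at any time, and the only interaction is exclusion in the plane.
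Static optimal thinnings of point processes are studied in
\cite{BlasHirs21,HirsLast18}, and finding a largest hard core subset of a
finite pattern is NP-hard \cite{Clar90}. We know of no earlier complexity
bound for the dynamic problem.

Our main idea is that an uneven-aged stand has a memory. If the trees mature
one after another, each must be replaced while its neighbours are standing,
and these restrict the position of its successor. Escaping the restriction
costs a sizeable part of a rotation, whereas waiting for a seedling in a
chosen spot costs almost nothing. Spots where seedlings are rare supply coin
tosses that are too expensive to refuse. A very small prize then makes it
optimal to play out an interactive proof. We combine this mechanism with
known tools: the proof systems of \cite{GKR15,Sham92}, the simulation of
machines by local moves \cite{Gopa09,HearDema05}, and the representation of
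inequalities by slightly displaced discs \cite{MarxSidi14}. The use of proof
systems to show that stochastic optimisation is hard is also classical, see
for example \cite{Cond97}.

The paper is organised as follows. Section~\ref{S:model} defines the model,
states the results and proves the upper bounds. In Section~\ref{S:window} we
encode a game in a window. In Section~\ref{S:reward} we determine the optimal
reward on this window and deduce the lower bounds. We end with some open
questions.

\section{Hard core model with logistic growth}
\label{S:model}

\subsection{Definition of the model}

We use the model of \cite[Section~3]{Lies24}, with the maximal size, the
hard core distance and the reward per unit size all equal to one. A state
$\xx$ is a finite set of trees $(x,m)$, with marks $m\in[0,1]$ and locations
$x$ more than one apart in a compact window $W\subset\mathbb{R}^2$. An action
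keeps a subset $\cfa\subset\xx$ and earns the sum of the marks in
$\xx\setminus\cfa$. The next state arises as follows.
\begin{itemize}
\item The trees in $\cfa$ die independently with probability $p_d\in(0,1)$.
A survivor's mark $m$ becomes $g(m) = 1/(1+(1/m-1)e^{-\lambda})$.
\item An independent copy of the birth process is drawn, with independent
marks of law $\nu$. Those of its points that are further than one from all
trees in $\cfa$ are added.
\end{itemize}
The birth process is a point process on $W$ with constant intensity $\beta$
whose points are more than one apart. Examples are the restriction to $W$ of
a stationary Mat\'ern or Gibbs hard core process and, if $\beta|W|\leq1$, the
{\em one-point process}, which consists of a single uniform point with
probability $\beta|W|$ and is empty otherwise.

Write $v^*_\alpha(\xx)$ for the supremum of the discounted total expected
reward over all policies, randomised and history dependent ones included, and
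\[
Q(\xx,\cfa) = \sum_{(x,m)\in\xx\setminus\cfa} m
 + \alpha\,\EE\left[ v^*_\alpha(X_1) \mid \xx,\cfa \right]
\]
for the value of the first action $\cfa$.

Fix a rational $\beta>0$. Call $W$ {\em cellular} if $\beta|W|\leq 1$ and $W$
is a finite disjoint union of {\em cells} with the following properties. Each
cell is a closed axis-parallel rectangle, possibly a single point, with
rational corners and diameter less than one. For any two cells, the distances
between their points either all exceed one or are all at most one. In the
latter case the cells {\em conflict}.

An {\em instance} consists of a cellular window, an initial state $\xx$ with
rational locations, a point mass $\nu$, an integer $e^\lambda\geq2$ and
rationals $\alpha,p_d,\varepsilon\in(0,1)$. Marks are specified by their odds
in floating point notation, that is, as
\begin{equation}\label{e:float}
m = 1/(1+\rho\, e^{\lambda j})
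\end{equation}
with $\rho>0$ rational and $j$ an integer. The {\em size} $\ell$ of an
instance is its length in binary. Its {\em unary size} is
\[
\ell_1 = \ell + \frac{1}{1-\alpha} + \frac1\varepsilon + \max |j|,
\]
the maximum being over the marks in the instance. Note that these marks are
ordinary fractions whose number of digits is polynomial in $\ell_1$. We
consider two problems.
\begin{itemize}
\item {\sc Reward}: find a number within $\varepsilon$ of $v^*_\alpha(\xx)$.
\item {\sc Action}: find $\cfa\subset\xx$ with
$Q(\xx,\cfa)\geq v^*_\alpha(\xx)-\varepsilon$.
\end{itemize}

\subsection{Complexity of the optimal policy and reward}

\begin{thm}\label{t:hard}
Fix a rational $\beta>0$ and attach to each cellular window an arbitrary hard
core birth process with intensity $\beta$. Then every language in {\rm EXP}
reduces in polynomial time to {\sc Reward}, and also to {\sc Action}. For
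languages in {\rm PSPACE} there are such reductions that produce instances of
polynomial unary size.
\end{thm}

The proof occupies Sections~\ref{S:window} and~\ref{S:reward}. The theorem
limits any sharpening of the bounds in \cite[Theorem~2]{Lies24}.

\begin{cor}\label{c:bounds}
In the setting of Theorem~\ref{t:hard}, there is a constant $c>0$ such that
no algorithm solves {\sc Reward}, or {\sc Action}, in time $O(2^{\ell^c})$.
Unless ${\rm P}={\rm PSPACE}$, no algorithm that runs in time polynomial in
$\ell_1$ always returns upper and lower bounds on $v^*_\alpha(\xx)$ that are
within a factor $1+\ell_1^{-3}$ of each other.
\end{cor}

\begin{proof}
By the time hierarchy theorem, some language in EXP cannot be decided in time
$O(2^{|w|})$ on words $w$. The reductions give $\ell=O(|w|^k)$ for some $k$,
so we may take $c=1/(k+1)$. Next, a cell holds at most one tree, whence
$v^*_\alpha(\xx)\leq\ell/(1-\alpha)\leq\ell_1^2$. Bounds within the stated
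factor therefore differ by at most $1/\ell_1\leq\varepsilon$.
\end{proof}

For upper bounds, the birth process must be specified. The next result shows
that the classes in Theorem~\ref{t:hard} are the right ones, and that the
factor in Corollary~\ref{c:bounds} cannot be replaced by a constant.

\begin{thm}\label{t:upper}
For cellular windows and one-point births, {\sc Reward} and {\sc Action} can
be solved in time $2^{O(\ell^2)}$, and also in space polynomial in $\ell_1$.
Moreover, for each integer $k\geq3$, a number $S$ with
$(1-2/k)\,v^*_\alpha(\xx)-\varepsilon\leq S\leq v^*_\alpha(\xx)$ can be
computed in time $\ell_1^{O(k^2)}$.
\end{thm}

\begin{proof}
Truncating at horizon $h$ loses at most $\alpha^h\ell/(1-\alpha)$. This is
below $\varepsilon/2$ for some $h$ that is polynomial in
$\ell_1=2^{O(\ell)}$. At a given epoch $t\leq h$, all that matters about a
cell is whether it is empty, holds its initial tree, or holds a tree of a
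given age. Hence there are at most $(h+3)^\ell$ states per epoch. Dynamic
programming can be carried out exactly, with fractions whose length is
polynomial in $\ell_1$. Tabulating all values gives the time bound.
Evaluating the recursion depth first gives the space bound.

For the last claim we use the shifting technique of \cite{HochMaas85}. For
$0\leq i<k$, discard each cell whose lower left corner has a coordinate with
integer part congruent to $i$ modulo $k$. The other cells fall into blocks
that do not conflict with each other and can hold $O(k^2)$ trees each. Let
$S_i$ be the sum of the optimal rewards of the blocks, seen as separate
windows. Up to the truncation error, $S_i$ can be computed in time
$\ell_1^{O(k^2)}$. Managing the blocks separately and keeping nothing in the
discarded cells shows that $S_i\leq v^*_\alpha(\xx)$.

Conversely, no policy on $W$ earns more in a block than the optimum of that
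block. Indeed, a randomised policy for the block can simulate the rest of
$W$, and fell at once any newborn tree that the rest would have excluded.
Every cell is discarded for at most two values of $i$. So, for some $i$, a
given policy earns at most a fraction $2/k$ of its expected reward in
discarded cells. Thus $\max_i S_i\geq(1-2/k)\,v^*_\alpha(\xx)$.
\end{proof}

\section{Windows that encode a game}
\label{S:window}

\subsection{Games against chance}

A {\em game} has a set of positions $\sigma$, coded as bit strings of a fixed
length, each with a level in $\{0,\dots,N\}$, where $N\geq2$. In a move, the
player chooses a bit $b$, a fair coin $j\in\{0,1\}$ is tossed, and $\sigma$
is replaced by $f(\sigma,b,j)$. The set of positions and the map $f$ are
given by Boolean circuits. We require the following.
\begin{itemize}
\item If $\sigma$ has level less than $N$, then $f(\sigma,b,j)$ lies one
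level higher and depends on at most one of $b$ and $j$.
\item Level $N$ consists of two positions, $\top$ and $\bot$. Every move from
either of them leads to $\top$.
\item The initial position $\sigma_0$ has level $0$, and every move from it
leads to the same position $\sigma_1$.
\end{itemize}
Let $\pi(\sigma)$ be the largest probability with which a player starting at
$\sigma$ can enter level $N$ at $\top$. In particular $\pi(\top)=1$,
$\pi(\bot)=0$ and $\pi(\sigma_0)=\pi(\sigma_1)$.

\begin{lem}\label{l:game}
For every language $L$ in {\rm EXP}, one can compute from a word $w$, in
polynomial time, a game with $\pi(\sigma_0)=1$ if $w\in L$ and
$\pi(\sigma_0)\leq1/2$ otherwise. If $L$ is in {\rm PSPACE}, then $N$ can be
taken polynomial in $|w|$.
\end{lem}

\begin{proof}
We quote two results on public coin interactive proofs with perfect
completeness and soundness error at most $1/2$. Every language in PSPACE has
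such a proof with a polynomial time verifier \cite{Sham92}. Every language in
P has one whose verifier uses polynomial time and logarithmic space
\cite{GKR15}.

If $L$ is in EXP, then padding each word $w$ with $2^{|w|^k}$ blanks gives a
language in P, for a suitable $k$. On the padded word, the verifier runs for
exponentially many steps in $|w|$. Its configurations have polynomially many
bits, and its transitions can be computed in polynomial time from $w$.

In both cases, let the positions be the configurations of the verifier
together with a step counter, which serves as the level. A step reads one bit
from the prover, tosses one coin, or does neither. Add an idle step at the
start, and let the verifier idle after halting until it reports $\top$
(accept) or $\bot$ at step $N$. As the coins are public, $\pi(\sigma_0)$ is
the maximal acceptance probability.
\end{proof}

For a number $\theta\in(0,1)$ to be chosen later, put
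\begin{equation}\label{e:u}
u(\sigma)=\theta^{N-{\rm level}(\sigma)}
\left(\theta+(1-\theta)\pi(\sigma)\right).
\end{equation}
Then $u(\sigma)=\EE\,\theta^M$, where $M\leq N+1$ is the number of moves from
$\sigma$ to $\top$ when the player maximises $\pi$. Also
$u(\sigma_0)=\theta u(\sigma_1)$, and $u(\sigma)=1$ only for $\sigma=\top$.
The requirements on $f$ give
\begin{equation}\label{e:super}
u(f(\sigma,b,j))\geq u(\sigma), \qquad
\sum_{j=0}^1\max_b u(f(\sigma,b,j))\leq\frac{2u(\sigma)}{\theta}.
\end{equation}

\subsection{From games to Boolean constraints}
\label{S:boolean}

We next represent the game by a Boolean function $F$, in such a way that a
play becomes a walk through the solutions of $F=1$, one variable being
flipped at a time. The variables are a pair $y=(y_0,y_1)$, a {\em flag}, two
{\em registers} of bits, and an on/off {\em switch} for each register. A flip
of $y_j$ will stand for the coin showing $j$.

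A {\em record} is a triple $(\sigma,b,\xi)$ of a position, a bit and a pair
$\xi\in\{0,1\}^2$. Records are coded with a parity bit, so that distinct
records differ in at least two bits. Write $y^j$ for $y$ with coordinate $j$
flipped. Given $y$, the {\em meaning} of $(\sigma,b,\xi)$ is the pair
\[
(\psi,\iota)=\left\{\begin{array}{ll}
(\sigma,0) & \mbox{if } \xi=y,\\
(f(\sigma,b,j),0) & \mbox{if } \xi=y^j,\\
(\sigma,1) & \mbox{if $\xi$ and $y$ differ in both coordinates.}
\end{array}\right.
\]
Two records are {\em linked} if they form an unordered pair of the type
\[
\{(\sigma,0,y),\,(\sigma,1,y)\} \quad\mbox{or}\quad
\{(\sigma,b,y^j),\,(f(\sigma,b,j),0,y)\}.
\]
Linked records have the same meaning. Let $F=1$ precisely when
\begin{itemize}
\item at least one register is on, and each register that is on holds a
record;
\item if both are on, their records are linked;
\item if the flag is $1$, the common meaning of these records has $\psi=\top$.
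\end{itemize}
A circuit for $F$ can be computed in polynomial time, and every solution has
a well-defined meaning $(\psi,\iota)$.

\begin{lem}\label{l:flip}
Suppose that flipping one variable turns a solution with meaning
$(\psi,\iota)$ into a solution with meaning $(\psi',\iota')$. If the variable
is neither $y_0$ nor $y_1$, then $(\psi',\iota')=(\psi,\iota)$. If it is
$y_j$, then
\[
u(\psi')\leq\max_b u(f(\psi,b,j\oplus\iota)),
\]
where $\oplus$ denotes addition modulo two.
\end{lem}

\begin{proof}
Because of the parity bit, a register that is on cannot be altered. Hence
some register is on in both solutions and holds the same record
$(\sigma,b,\xi)$ in both. This proves the first claim. Now let $y_j$ be
flipped. If, before the flip, $\xi$ and $y$ differ in no coordinate or in
both, then $\psi=\sigma$ and $\psi'=f(\sigma,b,j\oplus\iota)$. Otherwise
$\psi'=\sigma$ and $\psi$ is a successor of $\sigma$, so the claim follows
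from the first inequality in (\ref{e:super}).
\end{proof}

A solution {\em rests} at $(\sigma,b)$ if the flag is $0$, exactly one
register is on, and this register holds $(\sigma,b,y)$. It then remains a
solution for all four values of $y$. After a flip of $y_j$, we can write
$(f(\sigma,b,j),0,y)$, with the new $y$, in the other register, switch that
register on and switch the first one off. In the same way we can then change
the bit $0$ to $1$ if we wish. Thus polynomially many flips, none of them in
$y$, lead to a solution resting at $(f(\sigma,b,j),b')$, for either choice of
$b'$. If the new position is $\top$, the flag can then be set to $1$.

\subsection{From Boolean constraints to the plane}

We now construct a finite set of points called {\em sites}, which will be
thickened to cells later. Two sites conflict if they are at most one apart. A
{\em plot} is a set of pairwise conflicting sites. There will be a number of
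{\em grid plots}, two further plots called {\em gates}, a {\em prize} site
and a {\em probe} site. An {\em arrangement} is a choice of one site from
each grid plot without conflicts. A {\em shift} turns one arrangement into
another by changing the site in a single plot.

\begin{lem}\label{l:sites}
From a game one can construct in polynomial time a system of sites with the
following properties, as well as an arrangement resting at $(\sigma_0,0)$.
Three of the grid plots are distinguished: latch $0$, latch $1$ and the
guard.
\begin{itemize}
\item[(a)] Every arrangement spells a solution of $F$, and so has a meaning
$(\psi,\iota)$. Latch $j$ has two sites, and a shift in it flips $y_j$ only.
Any other shift leaves the meaning unchanged.
\item[(b)] Certain arrangements are said to rest at $(\sigma,b)$. In these,
either latch can be shifted. After a shift in latch $j$, at most $D$ shifts
outside the latches lead to an arrangement resting at $(f(\sigma,b,j),b')$,
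for either $b'$. If $f(\sigma,b,j)=\top$, at most $D$ such shifts lead to a
{\em final} arrangement, that is, one with no site in conflict with the
prize. The number $D\geq1$ is polynomial in the size of the game.
\item[(c)] Gate $j$ consists of two {\em plain} sites and a {\em key} site.
Each site of latch $j$ conflicts with exactly one of these plain sites, and
vice versa.
\item[(d)] The prize conflicts with some sites of the guard, and every final
arrangement has $\psi=\top$. The probe conflicts with the key of gate $0$.
\end{itemize}
Apart from those within a gate, there are no other conflicts involving the
gates, the prize or the probe.
\end{lem}

\begin{proof}
{\em Clauses.} Let $I$ range over the empty set, the single variables of $F$
and the pair $\{y_0,y_1\}$. Let $F_I$ be the conjunction of $F$ over all
values of the variables in $I$. Build for each $F_I$ a separate circuit that
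does not read $I$. It consists of AND and OR nodes, and of NOT nodes applied
to input variables only; constants are AND or OR nodes without arguments.
Introduce a variable $w$ for each node, and the following clauses:
\begin{itemize}
\item the disjunction of the output nodes of all the circuits;
\item $\neg w\vee w'$ for each argument $w'$ of an AND node $w$;
\item $\neg w\vee w_1\vee\dots\vee w_k$ for an OR node $w$ with arguments
$w_1,\dots,w_k$;
\item $\neg w\vee\neg z$ for a NOT node $w$ with argument $z$.
\end{itemize}
In a satisfying assignment only true nodes can have $w=1$, so the input
variables solve $F$. Conversely, each solution of $F$ extends to a {\em full}
satisfying assignment, in which every node has its true value.

Suppose that $F_I=1$ in a full assignment. Set the nodes outside the circuit
for $F_I$ to $0$, one at a time, in reverse topological order. All clauses
remain satisfied, and in the end each has a true literal whose variable is
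not in $I$. We say that $I$ has been {\em released}. The variables in $I$ may
now be changed at will. Setting the true nodes to $1$ in topological order
then restores a full assignment.

{\em The grid.} Use one row $i=1,\dots,r$ for each variable of the clauses or
of $F$, with $y_0$ in row $1$ and $y_1$ in row $r$. The columns
$k=1,2,\dots$ correspond, in this order, to the output clause, to the clauses
of the AND and OR nodes in reverse topological order, to one column $k_0$
without a clause, and to the clauses of the NOT nodes. Each variable $i$ then
has a column $k_i$ such that it occurs positively only in columns
$k\leq k_i$, and negatively only in columns $k\geq k_i$. For the input
variables take $k_i=k_0$.

The sites of grid plot $(i,k)$ are labelled by a {\em value} $e\in\{0,1\}$
and a {\em pointer} $\mu\in\{1,\dots,r\}$. In column $k_0$ the labels are
$(0,1)$ and $(1,1)$. In any other column all labels occur, except that
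$(e,i)$ is omitted unless giving variable $i$ the value $e$ makes a literal
of clause $k$ true. With $\delta=1/(4r^2)$ and $d=1+\delta/2$, place the site
at
\[
(kd+e\delta,\ id+\mu\delta).
\]
Sites of the same plot conflict. Consider sites of values $e$ and $e'$ in
plots $(i,k)$ and $(i,k+1)$. If $e\leq e'$, their distance is at least
$1+\delta/2$. Otherwise its square is at most
$(1-\delta/2)^2+r^2\delta^2\leq1-\delta/2$. The same computation applies to
the pointers in plots $(i,k)$ and $(i+1,k)$. All other pairs of grid plots
are more than $6/5$ apart. Hence a choice of sites is an arrangement if and
only if the values are non-decreasing along rows and the pointers are
non-decreasing along columns.

Given an arrangement, assign to variable $i$ the value in plot $(i,k_i)$. In
the column $k$ of a clause, the pointers form a non-decreasing map from
$\{1,\dots,r\}$ to itself, which has a fixed point $i$. The value in plot
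$(i,k)$ thus makes a literal of the clause true. If this literal is positive,
the value is $1$ and $k\leq k_i$. If it is negative, the value is $0$ and
$k\geq k_i$. Either way it equals the value in plot $(i,k_i)$. So all clauses
are satisfied, and column $k_0$ spells a solution of $F$. Let the latches be
the plots $(1,k_0)$ and $(r,k_0)$. Then (a) follows from Lemma~\ref{l:flip}.

{\em Shifts.} A satisfying assignment, together with the choice of a true
literal in each clause, gives an arrangement with constant values along rows
and constant pointers along columns. The pointers of a column can be
redirected to another true literal one plot at a time, starting from row $r$
to increase them and from row $1$ to decrease them. If no clause points at a
row, its values can be changed one plot at a time, starting from the right to
increase them and from the left to decrease them. When a single flip leads
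from one satisfying assignment to another, every clause has a true literal in
some other variable. Such a flip can therefore be carried out by polynomially
many shifts.

To obtain an arrangement resting at $(\sigma,b)$, take the full assignment of
a solution resting there, release $\{y_0,y_1\}$, and let no clause point at
row $1$ or $r$. In these two rows, make the values $0$ to the left of column
$k_0$ and $1$ to its right. Both latches are now free to shift. Afterwards,
make the two rows constant again and restore a full assignment. Then perform
the flips described at the end of Section~\ref{S:boolean}, releasing each
variable before it is flipped. This proves the first part of (b).

{\em Remaining sites.} Let $i_*$ be the row of the flag, let the guard be
plot $(i_*,1)$, and put the prize at $(\delta,i_*d+\delta)$. It acts as a
site of value $1$ in column $0$, so it conflicts precisely with the guard
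sites of value $0$. If the guard has value $1$, so has the flag, and
$\psi=\top$. Conversely, flipping the flag to $1$ as above produces a final
arrangement. This completes (b).

The sites of latch $1$ are $o+(e\delta,0)$, $e=0,1$, for some point $o$. Put
the plain sites of gate $1$ at $o+(e\delta,1-\delta^2/4)$ and its key at
$o+(0,1+\delta)$. A plain site and a latch site with the same $e$ conflict.
With different $e$, their squared distance is at least $1+\delta^2/2$. Gate
$0$ is the mirror image of this, placed below latch $0$, and the probe lies
at distance $1-\delta/2$ straight below its key. The probe is at least
$1+\delta/2$ from the plain sites, and all remaining distances exceed $6/5$.
This proves (c), (d) and the last assertion.
\end{proof}

In this construction, distinct sites are at least $\delta$ apart, and all
distances differ from one by at least $\delta^2/5$. Replacing each site by a
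rectangle that contains it and has sides at most $\delta^2/40$ therefore
yields disjoint cells with the same conflicts.

\section{Optimal thinning on the constructed window}
\label{S:reward}

\subsection{Choice of parameters}
\label{S:par}

Number the plots $p=0,\dots,n-1$, with gate $j$ as plot $j$ and the guard
last. Let $\Lambda$ be the least integer that exceeds the number of sites,
$(N+2)D$, $1600/(\beta\delta^4)$ and a sufficiently large absolute constant.
Asymptotic notation refers to $\Lambda\to\infty$ and is uniform over all
games. Set
\[
\Delta=\Lambda^{26},\qquad T=2n\Delta,\qquad
\alpha=1-\frac{1}{\Lambda^5T},\qquad \omega=\alpha^T,
\]
\[
q=\Lambda^{-4},\qquad \gamma=\Lambda^{-11},\qquad
P=\frac{\Lambda^{10}}{T},\qquad \varepsilon=q\gamma P\Lambda^{-3},\qquad
\eta=\Lambda^{-110}.
\]
Here $T$ will be the length of a rotation and $P$ the worth of the prize.
With $q'=2q-q^2$, define the number $\theta$ in (\ref{e:u}) by
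\begin{equation}\label{e:theta}
1+q'(1/\theta-1)=1/\omega.
\end{equation}
Equivalently, $\theta=\EE\,\omega^G$ for $G$ geometric on $\{1,2,\dots\}$
with parameter $q'$. We have $1-\omega\sim\Lambda^{-5}$ and
$1-\theta\sim1/(2\Lambda)$. As $N\leq\Lambda$, it follows that
$\theta^N\geq1/3$.

The probe remains a single point. Every other site becomes a cell of width
$\delta^2/40$ and area $c/\beta$, where
\[
c=\left\{\begin{array}{ll}
1/\Lambda & \mbox{for sites of grid plots,}\\
(1-q)\gamma & \mbox{for plain sites,}\\
q\gamma & \mbox{for key sites,}\\
(1-\alpha)P & \mbox{for the prize.}
\end{array}\right.
\]
By the choice of $\Lambda$, the heights are at most $\delta^2/40$ and the
union $W$ of the cells is cellular. A hard core process has at most one point
in a cell or plot. Hence it hits a given cell with probability exactly $c$,
and these events are disjoint within a plot. This is all we shall use about
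the birth process. A cell is {\em open} at epoch $t$ if the action at $t$
keeps no tree in it or in a conflicting cell.

Take $p_d=\eta$ and $e^\lambda=\eta^{-2}$. Put
$m_i=1/(1+\eta e^{\lambda(T-i)})$ and let $\nu$ be the point mass at $m_0$.
Then $g(m_i)=m_{i+1}$, and we call $i$ the {\em age} of a tree with mark
$m_i$. Trees of age $0$ are {\em seedlings} and trees of age at least $T$ are
{\em mature}. Observe that $m_i\leq\eta$ for $i<T$ and $m_i\geq1-\eta$ for
$i\geq T$.

In the {\em simplified model}, there are no deaths, and felling a tree earns
$1$ if it is mature and $0$ if not. There are at most $n+2$ trees. So the
one-step rewards of the two models differ by at most $(n+2)\eta$, and so do
their transition kernels in total variation. Optimal rewards are at most
$(n+2)/(1-\alpha)$. Since the dynamic programming operator is a contraction
with modulus $\alpha$, the optimal rewards of the two models, and the values
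of all first actions, differ by
\begin{equation}\label{e:perturb}
O\left(n^2\eta/(1-\alpha)^2\right)=O(\Lambda^{-44})=o(\varepsilon).
\end{equation}
From now on we work in the simplified model and write $v$ for its optimal
reward.

Consider a plot that, whenever it is left empty, receives a seedling with
probability $c$. If each seedling is kept and felled at age $T$, the expected
reward $V_c$ of the empty plot satisfies
\begin{equation}\label{e:V}
V_c=\alpha\left\{c\,\omega(1+V_c)+(1-c)V_c\right\},
\quad\mbox{so that}\quad
V_c=\frac{\alpha c\,\omega}{1-\alpha+\alpha c(1-\omega)}.
\end{equation}
Replanting without any delay would yield $V_\infty=\omega/(1-\omega)$. By
(\ref{e:V}),
\[
\omega(1+V_c)-V_c=(1-\omega)(V_\infty-V_c)=\frac{(1-\alpha)V_c}{\alpha c},
\]
which is asymptotic to $1/(cT)$ for $c\geq\gamma$. Write
$s=\omega(1+V_\gamma)-V_\gamma$ for the worth of a seedling in a gate, and
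$\Gamma=V_\infty-V_\gamma$. Then
\begin{equation}\label{e:scales}
s\sim\Lambda P,\qquad \Gamma\sim\Lambda^6P,\qquad
V_\infty-V_{1/\Lambda}\sim\Lambda^{-4}P,\qquad
n\Gamma^2=O(\Lambda^{-3}P).
\end{equation}
Furthermore, $V_{(1-\alpha)P}=P(1-O(\Lambda^{-5}))$.

\subsection{Bounds for the optimal reward}

Let $\xx^0$ be the following state. The grid plots hold trees that form an
arrangement resting at $(\sigma_0,0)$. Gate $1$ holds a tree in the plain
cell that its latch permits. The tree in plot $p\geq1$ has age $T-2p\Delta$.
There are no other trees. Let $\xx^1$ be $\xx^0$ with a seedling added in the
key cell of gate $0$. Put
\[
B=V_\gamma+\alpha^{2\Delta}(1+V_\gamma)
 +\sum_{p=2}^{n-1}\alpha^{2p\Delta}(1+V_\infty).
\]
The next two lemmas show that
\begin{equation}\label{e:main}
v(\xx^i)=B+is+Pu(\sigma_i)+O(\Lambda^{-3}P),\qquad i=0,1.
\end{equation}

{\em Round} $k\geq0$ consists of the epochs in $[kT,(k+1)T)$. The {\em slot}
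of plot $p$ in this round is $[kT+2p\Delta,\,kT+(2p+1)\Delta)$. The slots are
disjoint and separated by gaps, and the initial tree of plot $p\geq1$ matures
at the start of its first slot.

\begin{lem}\label{l:lower}
For $i=0,1$, we have $v(\xx^i)\geq B+is+Pu(\sigma_i)-O(\Lambda^{-3}P)$.
\end{lem}

\begin{proof}
Consider the following policy. Trees are felled when they mature. A gate
keeps every seedling. When the tree in a grid plot matures, we name a cell of
that plot, and fell all seedlings in the plot until one appears in the named
cell. The named cell is the old one, unless the following plan calls for a
shift.

In a resting arrangement, wait for a round in which the new tree of some gate
$j$ lies in its key cell. If this happens in both gates, pick $j$ by a fair
coin. Shift latch $j$ in the same round. Then make the shifts of
Lemma~\ref{l:sites}(b), one per round, choosing $b'$ so as to maximise $\pi$.
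When $\top$ is reached, go to a final arrangement and stay there. Seedlings
in the prize cell are felled until the end of the round in which this is
achieved, and kept to maturity thereafter.

Call the time a plot spends waiting for a seedling that it keeps a
{\em wait}. Consider the first $\Lambda^6$ rounds, for as long as no wait
exceeds $\Lambda^{12}$. Since $\Lambda^{18}<\Delta$, each wait falls within a
slot of its plot, during which all other plots hold trees. So a named cell is
open, and an empty gate has its key cell and exactly one plain cell open.
Thus the waits are independent and geometric, with parameter $1/\Lambda$ in
grid plots and $\gamma$ in gates. Independently, each new gate tree lies in
the key cell with probability $q$.

We may therefore couple the process with one in which these laws hold
forever. The two agree for $\Lambda^6$ rounds, except with probability at
most $n\Lambda^6e^{-\Lambda}$. Since $\omega^{\Lambda^6}\leq e^{-\Lambda}$
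and total rewards are polynomial in $\Lambda$, the error is
$O(e^{-\Lambda/2})$.

In the coupled process, the plots earn $B+is$ with $V_\infty$ replaced by
$V_{1/\Lambda}$. By (\ref{e:scales}), this is $B+is-O(\Lambda^{-3}P)$. The
numbers of rounds spent waiting for a key are independent and geometric with
parameter $q'$, and the chosen indices $j$ are fair coins independent of
them. For $i=1$, the first key is already present in round $0$. Hence the
number $\kappa$ of rounds needed to reach a final arrangement satisfies
\[
\EE\,\omega^\kappa\geq\omega^{(N+2)D}\,u(\sigma_i)
\geq u(\sigma_i)-O(\Lambda^{-4}).
\]
The prize cell earns at least $V_{(1-\alpha)P}\,\EE\,\omega^\kappa$, and the
claim follows.
\end{proof}

\begin{lem}\label{l:upper}
For $i=0,1$, we have $v(\xx^i)\leq B+is+Pu(\sigma_i)+O(\Lambda^{-3}P)$.
\end{lem}

\begin{proof}
Fix a policy. We may assume that its expected reward is at least $B$. Give a
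{\em credit} $\alpha^t$ for each tree that reaches age $T$ at epoch $t$. The
total credit is at least the discounted reward. Let $\cF_t$ be the history up
to and including the action at $t$, with $\cF_{-1}$ trivial.

A plot is {\em busy} at $t$ if the action at $t$ keeps a tree in it whose age
is between $1$ and $T-1$. A plot that is busy at $t+1$ has kept the same tree
at $t$. Let $\zeta_1$ be the first epoch at which some plot is neither busy
nor in one of its slots. Let $\zeta_2$ be the first epoch at which an
immature tree in a gate is felled. Put $\zeta=\min(\zeta_1,\zeta_2)$ and
$\alpha^\infty=0$.

{\em Step 1: leaving the schedule is expensive.}
Let $M_0<M_1<\cdots$ be the epochs at which trees mature in plot $p$, with
$M_k=\infty$ if there are no more. For $p=0$, start the list with $M_0=0$,
which earns no credit. Then $M_0\geq2p\Delta$ and $M_{k+1}\geq M_k+T$, so
$M_k\geq2p\Delta+kT$. These inequalities bound the total credit of the $n$
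plots by $B+2\Gamma$.

Suppose that $\zeta_1$ is finite and is caused by plot $p$. Let $k$ be the
first index with $M_k>\zeta_1$. As the plot is not busy at $\zeta_1$, we have
$M_k\geq\zeta_1+T$. Moreover $\zeta_1\geq2p\Delta+(k-1)T$, and since
$\zeta_1\geq0$ lies in no slot of $p$, even
$\zeta_1\geq(2p+1)\Delta+(k-1)T$. So the credits with index $k$ or more fall
short of their bound by at least
\[
\frac{\alpha^{2p\Delta+kT}-\alpha^{\zeta_1+T}}{1-\omega}
\geq\alpha^{\zeta_1}\,\omega\,\frac{\alpha^{-\Delta}-1}{1-\alpha^T}
\geq\alpha^{\zeta_1}\,\frac{\omega\Delta}{T}
\geq\frac{\alpha^{\zeta_1}}{4n}.
\]
The expected credit of the prize cell is at most $P$. Since the policy earns
at least $B$, we conclude that
\begin{equation}\label{e:zeta}
\EE\,\alpha^{\zeta_1}\leq4n(2\Gamma+P)=O(n\Gamma).
\end{equation}

{\em Step 2: credit of the plots.}
Fix a plot, and let $V=V_\gamma$ for a gate and $V=V_\infty$ for a grid plot.
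Let $C_t$ be its credit up to and including epoch $t$. Put
$Z_t=C_t+\alpha^th_t$, where $h_t=\alpha^{T-a}(1+V)$ if the state at $t$ has
a tree of age $a<T$ in the plot, and $h_t=V$ otherwise. The process $Z_t$ is
bounded and converges to the total credit of the plot. If the plot keeps a
tree at $t$, then $Z_{t+1}\leq Z_t$.

If a grid plot is left empty at $t$, then $h_{t+1}=V_\infty\leq h_t$, whether
or not a seedling appears. So $Z_{t+1}\leq Z_t-(1-\alpha)\alpha^tV_\infty$.
Let $E$ be the set of epochs at which the guard is left empty, and put
$J=(1-\alpha)\,\EE\sum_{t\in E}\alpha^t$. The expected credit of the grid
plots is then at most the sum of their $Z_0$, minus $V_\infty J$.

If a gate is left empty at $t<\zeta_1$, then $t$ lies in one of its slots, so
its latch is busy. The key cell and exactly one plain cell are therefore
open, and (\ref{e:V}) gives $\EE[Z_{t+1}\mid\cF_t]=C_t+\alpha^tV_\gamma$.
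This is at most $Z_t$, and at most $Z_t-s\alpha^t$ if an immature tree was
felled at $t$. Furthermore, since maturities are at least $T$ apart, the
total credit of the gate is at most $Z_{\zeta_1}+\Gamma\alpha^{\zeta_1}$.

The $Z_0$ of all plots add up to $B+is$. By optional stopping, the expected
credit of all plots is at most
\begin{equation}\label{e:plots}
B+is-V_\infty J-s\,\EE\left[\alpha^{\zeta_2}\1\{\zeta_2<\zeta_1\}\right]
+2\Gamma\,\EE\,\alpha^{\zeta_1}.
\end{equation}

{\em Step 3: progress in the game.}
On $\{\zeta\geq kT\}$, the trees in the grid plots at the start of round $k$
form an arrangement $A_k$. Write $(\psi_k,\iota_k)$ for its meaning. Set
$U_k=u(\psi_k)$ on this event and $U_k=0$ off it, so that $U_k$ is
$\cF_{kT-1}$-measurable. Let $\tau$ be the first $k$ with $U_k=1$. We claim
that
\begin{equation}\label{e:tau}
\EE\,\omega^\tau\leq u(\sigma_i)+O(\Lambda^{-3}).
\end{equation}

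First let $i=0$. Let $O_{k,j}$ be the event that a seedling appears in gate
$j$ during its slot in round $k$, and that the first such seedling appears at
an epoch $t\leq\zeta$ and lies in the key cell. When a seedling appears at
$t\leq\zeta$, the gate was left empty at $t-1<\zeta_1$. By Step~2, the
conditional probabilities of a birth in the key cell and in the whole gate
were then $q\gamma$ and $\gamma$. Hence $O_{k,j}$ has probability at most $q$
given the history before the slot. Consequently $O_{k,0}\cap O_{k,1}$ has
probability at most $q^2$ given $\cF_{kT-1}$.

Suppose that $\zeta\geq(k+1)T$. In the gaps between the slots of round $k$
all plots are busy, and during a slot only one plot can change its tree. So
$A_{k+1}$ arises from $A_k$ by successive shifts, at most one in each plot.
Consider the tree that gate $j$ holds just after its slot. It is younger than
$T$, and the gate was not busy when this tree was a seedling. It therefore
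appeared during the slot. It was the first to do so, because no immature gate
tree has been felled. It stands until the end of the round, and so coexists
with both the old and the new tree of latch $j$. By
Lemma~\ref{l:sites}(c), latch $j$ can be shifted only if this tree is in the
key cell, that is, only on $O_{k,j}$.

Put $u_j=\max_bu(f(\psi_k,b,j\oplus\iota_k))$, which is at least $U_k$ by
(\ref{e:super}). Lemmas~\ref{l:flip} and~\ref{l:sites}(a) now show that, on
$\{\zeta\geq kT\}$,
\[
U_{k+1}\leq U_k+\sum_{j=0}^1(u_j-U_k)\1_{O_{k,j}}+\1_{O_{k,0}\cap O_{k,1}}.
\]
By (\ref{e:super}) and (\ref{e:theta}),
\[
\EE[U_{k+1}\mid\cF_{kT-1}]\leq U_k\left(1+2q(1/\theta-1)\right)+q^2
\leq U_k/\omega+2q^2.
\]
Optional stopping yields
$\EE\,\omega^\tau\leq u(\sigma_0)+2q^2/(1-\omega)$, which is (\ref{e:tau}).
For $i=1$, the argument is the same from round $1$ onwards. In round $0$,
latch $1$ can be shifted only on $O_{0,1}$, so
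$U_1\leq u(\sigma_1)+\1_{O_{0,1}}$. Thus $\EE\,U_1\leq u(\sigma_1)+q$, and
(\ref{e:tau}) follows again.

{\em Step 4: credit of the prize cell.}
Suppose that the prize cell is open at an epoch $t\notin E$ of round $k$, and
that $\zeta\geq(k+1)T$. If $t$ precedes the guard's slot, the guard still
holds its tree from $A_k$, so $\psi_k=\top$ by Lemma~\ref{l:sites}(d).
Otherwise, as the guard's slot is the last one, the grid trees kept at $t$
form a final arrangement that differs from $A_{k+1}$ at most in the guard.
Then $\psi_{k+1}=\top$. In both cases $\tau\leq k+1$.

It follows that $t+T\geq\min(\tau T,\zeta)$ whenever the prize cell is open
at $t\notin E$. Each epoch $t$ at which it is open contributes at most
$(1-\alpha)P\alpha^{t+T}$ to its expected credit. The latter is therefore at
most
\begin{equation}\label{e:prize}
PJ+P\,\EE\,\omega^\tau+P\,\EE\,\alpha^{\zeta_1}
+P\,\EE\left[\alpha^{\zeta_2}\1\{\zeta_2<\zeta_1\}\right].
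\end{equation}

Finally, add (\ref{e:plots}) and (\ref{e:prize}). As $P\leq s$ and
$P\leq V_\infty$, the expected reward is at most
\[
B+is+P\,\EE\,\omega^\tau+(2\Gamma+P)\,\EE\,\alpha^{\zeta_1}.
\]
The last term is $O(n\Gamma^2)=O(\Lambda^{-3}P)$ by (\ref{e:zeta}) and
(\ref{e:scales}). An appeal to (\ref{e:tau}) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:hard}}

Given a language $L$ and a word $w$, take the game of Lemma~\ref{l:game}, and
the window and parameters of Section~\ref{S:par}. Since $\log\Lambda$ is
polynomial in $|w|$, these can be written down in polynomial time. By
repeated squaring with rounding, the numbers $\omega$, $\theta$, $\theta^N$,
$s$ and $B$ can be computed in polynomial time to within any fixed power of
$1/\Lambda$. If $L$ is in PSPACE, then $\Lambda$ itself is polynomial in
$|w|$, and hence so is the unary size of the instances below.

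\medskip\noindent{\em The problem {\sc Reward}.}
Take the initial state $\xx^0$. If $w\in L$, then $u(\sigma_0)=\theta^N$. If
not, then $u(\sigma_0)\leq\theta^N-\theta^N(1-\theta)/2$. The difference is
of order at least $1/\Lambda$. By (\ref{e:perturb}) and (\ref{e:main}), a
number within $\varepsilon$ of $v^*_\alpha(\xx^0)$ determines $u(\sigma_0)$
to within $O(\Lambda^{-3})$. It therefore decides whether $w\in L$.

\medskip\noindent{\em The problem {\sc Action}.}
Let $\cfa$ be $\xx^0$ with every tree one epoch younger. Let $\xx$ be $\cfa$
together with a tree at the probe site, whose mark is a rational number
\[
m=\alpha-\alpha q\gamma\left\{s+P(1-\theta)\theta^{N-1}
 \left(\theta+\tfrac34(1-\theta)\right)\right\}+O(\varepsilon).
\]
Then $1/2<m<\alpha$ and $g(m)\geq1-\eta$. In the simplified model, let this
tree be worth $m$ at epoch $0$ and $1$ afterwards, so that (\ref{e:perturb})
remains valid. We compute $Q$ in that model.

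If the probe tree is kept at epoch $0$, it is best felled at epoch $1$.
Indeed, it gains no further value, and its effect on births can be imitated
by felling seedlings. Suppose that all trees of $\cfa$ are kept. Then births
can occur only in one plain cell of gate $0$ and, if the probe tree is
felled, in the key cell of that gate. These two births exclude each other.
So, apart from the probe tree itself, the sole effect of felling it is that,
with probability $q\gamma$, the next state is $\xx^1$ rather than $\xx^0$. By
(\ref{e:main}), (\ref{e:u}) and $u(\sigma_0)=\theta u(\sigma_1)$,
\begin{align*}
Q(\xx,\cfa)-Q(\xx,\xx)
&=m-\alpha+\alpha q\gamma\left\{s+P(1-\theta)u(\sigma_1)
  +O(\Lambda^{-3}P)\right\}\\
&=\alpha q\gamma P(1-\theta)^2\theta^{N-1}
  \left(\pi(\sigma_0)-\tfrac34\right)+O(\varepsilon).
\end{align*}
The main term is positive if $w\in L$ and negative if not. Its absolute value
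is of order at least $\Lambda\varepsilon$.

Any other action fells the tree of some plot $p\geq1$. This postpones the
first maturity in that plot from epoch $2p\Delta+1$ to epoch $T+1$ or later.
As in Step~1 above, the value of such an action is at most
\[
\alpha+\alpha(B+2\Gamma)+P-\alpha\,\frac{\alpha^{2p\Delta}-\omega}{1-\omega}
\leq\alpha+\alpha B-\frac{1}{4n}.
\]
On the other hand, $Q(\xx,\xx)\geq\alpha+\alpha v(\xx^0)\geq\alpha+\alpha B$.
In view of (\ref{e:perturb}), the only solution to {\sc Action} in the
original model is thus $\cfa$ if $w\in L$, and $\xx$ otherwise. This proves
Theorem~\ref{t:hard}. \hfill$\square$

\section{Conclusion}

We have shown that the explicit solution of the Poisson model has no
efficiently computable counterpart for hard core births on general windows.
The problem is EXP-hard even when all seedlings have the same size and the
decision concerns a single tree. For cellular windows and one-point births,
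this lower bound is matched by dynamic programming. In the same setting,
bounds with any fixed relative error, up to an additive $\varepsilon$, can be
computed in time polynomial in the unary size, whereas a relative error of
$\ell_1^{-3}$ is PSPACE-hard to achieve.

Our windows are highly fragmented. They may equally be viewed as a square on
which the birth intensity takes the two values $0$ and $\beta$. It would be
interesting to know whether the problem remains hard on a square with
homogeneous births. The construction also relies on trees that almost never
die, since a death erases part of the memory of the stand. The complexity for
a fixed death probability or a fixed discount factor is left open.

\end{document}
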